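# A Short Proof of the Alternative Theorem for Three Quadratic Inequalities with a Definite Combination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Lee and Li proved a Gordan type alternative theorem for three quadratic forms, with added constants, on a regular cone. It assumes that the cone spans at least three dimensions and that some linear combination of the forms is positive definite. Their proof rests on Polyak's convexity theorem, which in turn rests on Brickman's. We give a short direct proof. Since a determinant of order three is an odd function, a suitable combination of the forms is singular on a three-dimensional subspace. The point needed for convexity is then found on one of two line segments. The proof needs no result on the connectedness of quadrics, no normal form and no distinction between types of conics. We also include known short proofs of the companion theorems for two inequalities, and for finitely many inequalities whose homogenized matrices are Z-matrices.

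## 1 Introduction

A theorem of the alternative turns the infeasibility of a system of inequalities into a single inequality with multipliers. For non-convex quadratic systems, such theorems underlie the S-procedure of control theory and the global optimality conditions for trust-region subproblems [12, 18]. They are usually proved by separation, and the real work lies in showing that a joint range is convex.

Dines [6] proved that the joint range of two quadratic forms is convex. Brickman [3] proved the same for the image of the unit sphere in dimension at least three. Polyak [13] deduced from Brickman's theorem that three forms in at least three variables have a convex joint range if they admit a positive definite combination. Jeyakumar, Lee and Li [8] built on the theorems of Dines and Polyak to obtain alternative theorems for two and for three inequalities. They also treated systems given by Z-matrices. Later extensions appear in [4, 15], and related recent work on three forms in [7].

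We take the three-inequality theorem [8, Theorems 4.1 and 4.2] as the main result of that paper. It contains the two-inequality theorem (Remark 4.2), and it depends on the longest chain of earlier results. The difficult link in that chain is Brickman's theorem, whose known proofs are of three kinds. Some are topological [2, 3]. Others are elementary and rely on connectedness properties of quadrics in $\mathbb{R}^3$; see [11] and the references in [5, Section 2.2]. The constructive proof of Damm and Faßbender [5] rotates two vectors and then intersects two conics. It leads to a quartic equation and to several cases according to which coefficients vanish. That proof is the closest to ours; see also the rank-one decompositions of Sturm and Zhang [16] and Ai and Zhang [1].

This note does two things. (i) It proves the three-inequality theorem in full, under the dimension and definiteness assumptions of [8], without using any of these convexity theorems. The new step is to choose a *singular* combination of the forms before rotating the vectors. The quadric to be traversed then contains a path of two straight segments, and the whole convexity proof is three applications of the intermediate value theorem. Passing to a singular member of a pencil is a classical way to intersect conics [14, Chapter 11], and singular members are familiar in the study of pairs of real forms [10]. We know of no earlier proof of Brickman's or Polyak's theorem along these lines. (ii) It gives self-contained proofs of the alternative theorems of [8] for two inequalities and for Z-matrices. Very short arguments for these are already known. We credit them and claim no improvement on them.

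Section 2 contains three elementary lemmas. Section 3 treats two inequalities, Section 4 gives the new proof for three, and Section 5 treats Z-matrices. Theorems are numbered as in [8]. The optimality conditions of [8] are derived there from these theorems, and we do not repeat those derivations.

## 2 Preliminaries on Quadratic Maps

We write $S^n$ for the space of real symmetric $n\times n$ matrices and $w^\perp$ for the orthogonal complement of a vector $w$. Inequalities between vectors are read componentwise. A *quadratic map* is a map $Q:\mathbb{R}^n\to\mathbb{R}^m$ of the form
$$Q(x)=\left(\tfrac12x^TA_1x,\dots,\tfrac12x^TA_mx\right),\qquad A_i\in S^n .$$
Following [8], a cone $K\subseteq\mathbb{R}^n$ is *regular* if $V=K\cup(-K)$ is a subspace. Since $Q(tx)=t^2Q(x)$, we have $Q(K)=Q(V)$, and this set is a cone. To prove it convex, it is therefore enough to show that
$$Q(x)+Q(y)\in Q(V)\qquad\text{for all }x,y\in V. \tag{2.1}$$

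Our first lemma is the rank-two case of the decomposition of Sturm and Zhang [16].

**Lemma 2.1. (Rotation)** *Let $Q$ be a quadratic map, let $w=Q(x)+Q(y)$ and let $\lambda\in w^\perp$. Then there are $u,v\in\operatorname{span}\{x,y\}$ such that*
$$Q(u)+Q(v)=w,\qquad \lambda^TQ(u)=\lambda^TQ(v)=0 .$$

*Proof.* Put $u=x\cos\theta+y\sin\theta$ and $v=-x\sin\theta+y\cos\theta$. The cross terms cancel, so $Q(u)+Q(v)=w$ for every $\theta$. At $\theta=0$ and $\theta=\pi/2$, the function $\lambda^TQ(u)$ takes the values $\lambda^TQ(x)$ and $\lambda^TQ(y)$, whose sum is zero. Hence it vanishes for some $\theta$, and then so does $\lambda^TQ(v)$. □

**Definition 2.1.** *Let $X$ be a nonempty set and $F:X\to\mathbb{R}^m$. We say that **the alternative holds for $F$ on $X$** if exactly one of the following is true:*

(i) $(\exists x\in X)\ \ F(x)<0$.

(ii) $(\exists\lambda\in\mathbb{R}^m_+\setminus\{0\})\ (\forall x\in X)\ \ \lambda^TF(x)\ge0$.

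Clearly (i) and (ii) are never both true. The next two lemmas are standard.

**Lemma 2.2. (Separation)** *If $C=F(X)+\operatorname{int}\mathbb{R}^m_+$ is convex, and in particular if $F(X)$ is convex, then the alternative holds for $F$ on $X$.*

*Proof.* If (i) fails, then $0\notin C$. By the separation theorem there is $\lambda\ne0$ with $\lambda^T(F(x)+r)\ge0$ for all $x\in X$ and $r>0$. Letting one coordinate of $r$ tend to infinity gives $\lambda\ge0$, and letting $r\to0$ gives (ii). □

For quadratic functions $f_i(x)=\frac12x^TA_ix+b_i^Tx+c_i$, $i=1,\dots,m$, put
$$F=(f_1,\dots,f_m),\qquad H_i=\begin{pmatrix}A_i&b_i\\ b_i^T&2c_i\end{pmatrix}. \tag{2.2}$$
Let $\tilde F$ be the quadratic map on $\mathbb{R}^{n+1}$ with matrices $H_i$, so that $\tilde F(x,1)=F(x)$.

**Lemma 2.3. (Homogenization)** *Let $a\in\mathbb{R}^n$, let $S\subseteq\mathbb{R}^n$ be a subspace, and let $V=\{(ta+s,t):s\in S,\ t\in\mathbb{R}\}$. If the alternative holds for $\tilde F$ on $V$, then it holds for $F$ on $a+S$.*

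*Proof.* Statement (ii) passes from $\tilde F$ to $F$ on taking $t=1$. If instead $\tilde F(ta+s,t)<0$, then by continuity we may assume $t\ne0$. In that case $F(a+s/t)=t^{-2}\tilde F(ta+s,t)<0$. □

## 3 Systems of Two Inequalities

For two forms, the rotation lemma alone suffices. This is the familiar argument by rank-one decomposition [12, 16].

### 3.1 Homogeneous Systems

**Theorem 3.1.** *If $Q:\mathbb{R}^n\to\mathbb{R}^2$ is a quadratic map and $K$ is a regular cone, then $Q(K)$ is convex.*

*Proof.* We check (2.1), and may assume $w=Q(x)+Q(y)\neq0$. Apply Lemma 2.1 with a nonzero $\lambda\in w^\perp$. Then $Q(u)$ and $Q(v)$ are multiples of $w$ with sum $w$. One of them, say $Q(u)$, equals $sw$ with $s>0$, and $w=Q(u/\sqrt s)$. □

Lemma 2.2 now gives the extension of Yuan's lemma [18] to regular cones.

**Theorem 3.2.** *The alternative holds for every quadratic map $Q:\mathbb{R}^n\to\mathbb{R}^2$ on every regular cone.* □

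### 3.2 Non-Homogeneous Systems

**Theorem 3.3.** *Let $f_1,f_2$ be quadratic functions on $\mathbb{R}^n$, let $a\in\mathbb{R}^n$ and let $S$ be a subspace. Then the alternative holds for $(f_1,f_2)$ on $a+S$.*

*Proof.* A subspace is a regular cone, so Theorem 3.2 and Lemma 2.3 apply. □

## 4 Systems of Three Inequalities

With three forms, $w^\perp$ is a plane rather than a line. We use the extra freedom in $\lambda$ to make the form $\lambda^TQ$ singular.

### 4.1 Homogeneous Systems

**Theorem 4.1.** *Let $Q:\mathbb{R}^n\to\mathbb{R}^3$ be a quadratic map, and let $K$ be a regular cone such that $V=K\cup(-K)$ has dimension at least three. Suppose that some $\gamma\in\mathbb{R}^3$ satisfies $\gamma^TQ(x)>0$ for all $x\in V\setminus\{0\}$. Then $Q(K)$ is convex.*

*Proof.* We check (2.1), and may assume $w=Q(x)+Q(y)\ne0$. Then $\gamma^Tw>0$. Restricting $Q$ to a three-dimensional subspace of $V$ that contains $x$ and $y$, we may also assume $V=\mathbb{R}^3$.

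Let $A(\lambda)\in S^3$ be the matrix of the form $\lambda^TQ$. Since $\det A(-\lambda)=-\det A(\lambda)$, the determinant vanishes at some $\lambda$ on the unit circle of the plane $w^\perp$. Choose $e\ne0$ with $A(\lambda)e=0$, and extend $\lambda$ to a basis $\lambda,\mu$ of $w^\perp$.

Take $u,v$ from Lemma 2.1. If one of them is zero, then $Q$ maps the other to $w$ and we are done. Otherwise, change their signs if necessary so that $u^Te\ge0$ and $v^Te\ge0$. The path
$$P=[u,e]\cup[e,v]$$
then avoids the origin. The form $\lambda^TQ$ vanishes on all of $P$, because it vanishes at $u$ and $v$ and $A(\lambda)e=0$. The form $\mu^TQ$ vanishes at some $z\in P$, because its values at the two ends add up to $\mu^Tw=0$.

Thus $Q(z)$ is orthogonal to $\lambda$ and $\mu$, so $Q(z)=sw$ for some $s\in\mathbb{R}$. As $\gamma^TQ(z)>0$ and $\gamma^Tw>0$, we have $s>0$. Hence $w=Q(z/\sqrt s)$. □

The main theorem follows at once.

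**Theorem 4.2.** *Let $f_i(x)=\frac12x^TA_ix+c_i$ with $A_i\in S^n$ and $c_i\in\mathbb{R}$, $i=1,2,3$. Let $K$ be a regular cone with $\dim(K\cup(-K))\ge3$. Suppose that $\gamma_1A_1+\gamma_2A_2+\gamma_3A_3$ is positive definite for some $\gamma\in\mathbb{R}^3$. Then exactly one of the following is true:*

(i) $(\exists x\in K)\ \ f_1(x)<0,\ f_2(x)<0,\ f_3(x)<0$.

(ii) $(\exists\lambda\in\mathbb{R}^3_+\setminus\{0\})\ (\forall x\in K)\ \ \lambda_1f_1(x)+\lambda_2f_2(x)+\lambda_3f_3(x)\ge0$.

*Proof.* The image of $K$ under $(f_1,f_2,f_3)$ is a translate of the convex set in Theorem 4.1. Apply Lemma 2.2. □

**Remark 4.1.** In the argument by connectedness, one takes $\lambda$ orthogonal to both $Q(x)$ and $Q(y)$. One then joins $x$ to $y$ or $-y$ within $\{z\neq0:\lambda^TQ(z)=0\}$. In general this fixes $\lambda$ up to scale, so the quadric is arbitrary. The existence of the path must then be proved separately, for nonsingular and singular quadrics alike. Above, $\lambda$ is orthogonal only to the sum $Q(x)+Q(y)$, and the spare parameter removes that step. The price is Lemma 2.1, which already serves for two forms. The usual passage from the sphere to the whole space [4, 13] is also unnecessary. Indeed, Brickman's theorem follows from Theorem 4.1: take $\|x\|^2$ as the third form and intersect the range with the plane where the third coordinate is $1$.

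**Remark 4.2.** Theorem 4.2 contains Theorem 3.2; compare [15, Remark 2]. Given two forms on $K$, regard them as forms on $K\times\mathbb{R}^3$ that ignore the new variables, and add $f_3(x)=\|x\|^2-1$. By scaling, the third inequality does not affect (i). Evaluating (ii) at the origin gives $\lambda_3=0$.

The proof of Theorem 4.1 constructs a preimage of $w$ by solving one cubic equation, $\det A(\lambda)=0$, and otherwise only linear and quadratic equations. The next example shows that rational operations and square roots alone cannot do this.

**Example 4.1.** Let
$$Q(\xi,\eta,\zeta)=(\xi\eta-\zeta^2,\ \xi^2-\eta^2-\eta\zeta,\ \xi^2+\eta^2+\zeta^2),$$
and let $w=Q(1,0,0)+Q(0,1,0)=(0,0,2)$. For $\lambda=(r,1,0)$, the form $\lambda^TQ$ is singular exactly when $r^3+4r-1=0$. Every solution of $Q(\xi,\eta,\zeta)=w$ has $\zeta\ne0$, and $t=\xi/\zeta$ satisfies $t^4-t-1=0$. This quartic is irreducible over $\mathbb{Q}$, since it is irreducible modulo $2$. Its resolvent cubic is $r^3+4r-1$, which has no rational root. The order of its Galois group is therefore divisible by $3$, and $t$ lies in no tower of quadratic extensions of $\mathbb{Q}$.

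### 4.2 Non-Homogeneous Systems

**Theorem 4.3.** *Let $n\ge2$, and let $f_1,f_2,f_3$ be quadratic functions on $\mathbb{R}^n$ with matrices $H_i$ as in (2.2). Suppose that $\gamma_1H_1+\gamma_2H_2+\gamma_3H_3$ is positive definite for some $\gamma\in\mathbb{R}^3$. Then the alternative holds for $(f_1,f_2,f_3)$ on $\mathbb{R}^n$.*

*Proof.* By Theorem 4.2, the alternative holds for $\tilde F$ on $\mathbb{R}^{n+1}$. Apply Lemma 2.3 with $S=\mathbb{R}^n$. □

This covers the statement in [8], which assumes $n\ge3$.

## 5 Systems of Finitely Many Inequalities

A symmetric matrix is a *Z-matrix* if none of its off-diagonal entries is positive. The argument below is the rank-two case of the square-root construction in [8], which goes back to Zhang [17] and to Kim and Kojima [9].

**Theorem 5.1.** *Let $Q:\mathbb{R}^N\to\mathbb{R}^m$ be a quadratic map whose matrices are all Z-matrices. Then $Q(\mathbb{R}^N)+\operatorname{int}\mathbb{R}^m_+$ is convex.*

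*Proof.* Given $x,y\in\mathbb{R}^N$ and $\tau\in[0,1]$, put $z_j=\sqrt{\tau x_j^2+(1-\tau)y_j^2}$. By the Cauchy–Schwarz inequality,
$$z_jz_k\ge\tau x_jx_k+(1-\tau)y_jy_k,$$
with equality when $j=k$. Since the off-diagonal coefficients are non-positive, $Q(z)\le\tau Q(x)+(1-\tau)Q(y)$. Hence a vector that strictly exceeds the right-hand side also strictly exceeds $Q(z)$, which proves convexity. □

**Theorem 5.2.** *Let $f_1,\dots,f_m$ be quadratic functions on $\mathbb{R}^n$ whose matrices $H_i$ in (2.2) are all Z-matrices. Then the alternative holds for $(f_1,\dots,f_m)$ on $\mathbb{R}^n$.*

*Proof.* Apply Theorem 5.1 and Lemma 2.2 to $\tilde F$, and then Lemma 2.3 with $S=\mathbb{R}^n$. □
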